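\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\spn}{span}

\title{Laplacian Canonization by Rows:\\ A Short Proof of the Maximal Axis Projection Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian eigenvectors are determined only up to sign and choice of basis. Ma, Wang and Wang proposed Maximal Axis Projection (MAP) to remove this freedom. They proved that, under non-degeneracy assumptions, MAP is sign and basis invariant, permutation equivariant and universal, and that it handles every eigenvector whose sign can be canonized at all. In this work, we give a shorter proof by reading the rows of an eigenbasis as a point cloud. MAP then becomes a change to coordinate axes built from sums of the points. Since a sum ignores the order of its terms, one identity yields all three properties, for signs and bases together. The proof needs no auxiliary lemma and no general theory of canonizability. We also determine exactly which values of MAP's tunable constant make the sign algorithm complete.
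\end{abstract}

\section{Introduction}

Eigenvectors of the graph Laplacian are a standard positional encoding for graph networks. An eigensolver, however, may return any orthonormal basis of each eigenspace, and a prediction should not depend on which one it returns. It should not depend on the numbering of the nodes either, so an arbitrary rule for choosing a basis will not do.

Ma, Wang and Wang \cite{map} met both demands with Maximal Axis Projection (MAP). Their main result, which we call the \emph{MAP theorem}, consists of Theorems 3--5 of \cite{map}: MAP canonizes signs, it is complete for signs, and it canonizes bases. Their proof is elementary but has many parts. Signs and bases are treated separately. In each case a permutation is followed through the algorithm, and universality gets its own argument by contradiction. Completeness relies on a general criterion for two group actions. Later work \cite{oap} streamlined the algorithm to a Gram--Schmidt process, which still runs in $\R^n$ on vectors that move when the nodes are renumbered. Table~\ref{tab:compare} compares these treatments, and Appendix~\ref{app:related} covers further related work.

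\begin{table}[ht]
\centering\small
\caption{Treatments of MAP on a $d$-dimensional eigenspace of a graph with $n$ nodes.}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
 & works in & under renumbering, its vectors & sign and basis & sign completeness\\
\midrule
Original \cite{map} & $\R^n$ & are permuted & separate & via a general criterion\\
OAP \cite{oap} & $\R^n$ & are permuted & together & quoted from \cite{map}\\
This paper & $\R^d$ & do not change & together & direct\\
\bottomrule
\end{tabular}
\end{table}

In this work, we analyze the same algorithm in the coordinate space $\R^d$. There, MAP multiplies the basis by an orthogonal matrix that depends only on the multiset of its rows, and no permutation has to be tracked. Such a matrix is a \emph{frame} in the sense of Puny et al.\ \cite{puny}. Frames are well known; our observation is that MAP is one, and that this settles its properties at once. Our contributions are as follows:
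\begin{itemize}
\item We derive invariance, equivariance and universality, for both signs and bases, from a single identity, and deduce sign completeness directly. The whole proof is Appendix~\ref{app:main}.
\item We show that sign completeness holds exactly when MAP's constant avoids $-1,-\frac12,-\frac13,\dots$. This exception is not noted in \cite{map}.
\end{itemize}

\section{Spectral Embedding and Its Ambiguities}

Consider a $d$-dimensional eigenspace $V\subseteq\R^n$ of a graph Laplacian. A \emph{basis} will mean a matrix $U\in\R^{n\times d}$ with orthonormal columns; for $d=1$ we also write $u$. We write $e_j$ for the $j$-th standard basis vector of $\R^n$, $\mathbf 1$ for the all-ones vector, and $|\cdot|$ for Euclidean length.

\textbf{Ambiguities.} The bases of $V=\spn(U)$ are the matrices $UO$ with $O\in\mathrm O(d)$. This is \emph{basis ambiguity}, and the case $d=1$, $O=\pm1$ is \emph{sign ambiguity}.

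\textbf{Renumbering.} Renumbering the nodes replaces $U$ by $PU$. Throughout, $P$ denotes a permutation matrix and $O$ an element of $\mathrm O(d)$.

\section{Laplacian Canonization through the Rows of a Basis}

This section addresses three questions, with proofs deferred to Appendix~\ref{app:proofs}.
\begin{enumerate}
\item What must a canonization do? (Section~\ref{sec:def})
\item When does one exist? (Section~\ref{sec:exist})
\item Why is MAP one? (Section~\ref{sec:map}, which does not depend on Section~\ref{sec:exist})
\end{enumerate}

\subsection{Definition of Canonization}\label{sec:def}

We use Definition 1 of \cite{map} with the basis as the input, as the proofs of Theorems 3--5 there do.

\begin{definition}\label{def:canon}
Let $D$ be a set of bases closed under all maps $U\mapsto PUO$. A map $\A\colon D\to\R^{n\times d}$ is a \textbf{canonization} if, for all $U\in D$ and all $P,O$, it is
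\begin{itemize}
\item \textbf{invariant}: $\A(UO)=\A(U)$;
\item \textbf{equivariant}: $\A(PU)=P\A(U)$;
\item \textbf{universal}: $PU\ne U$ implies $\A(PU)\ne\A(U)$.
\end{itemize}
A basis is \textbf{canonizable} if it lies in the domain of some canonization.
\end{definition}

\subsection{Existence of a Canonization}\label{sec:exist}

For completeness we record the general criterion \cite[Theorem 2]{map}, although our proof of the MAP theorem avoids it. Let a group $H$ act on sets $\mathcal X$ and $\mathcal Y$, and let a group $G$ act on $\mathcal Y$. Each input $x\in\mathcal X$ has a $G$-orbit $f(x)\subseteq\mathcal Y$ of possible outputs, with $f(hx)=hf(x)$. Call $x$ canonizable if some $\mathcal Y$-valued map $\A$, constant on each $f(hx)$, makes $\A\circ f$ an $H$-equivariant injection on the orbit $Hx$.

\begin{proposition}\label{prop:general}
Suppose some $y\in f(x)$ is fixed by every $h\in H$ that fixes $x$. Then $x$ is canonizable iff $f(hx)=f(x)$ implies $hx=x$.
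\end{proposition}

\begin{corollary}\label{cor:basis}
A basis $U$ is canonizable iff $\spn(PU)=\spn(U)$ implies $PU=U$.
\end{corollary}

\begin{remark}
The hypothesis on $y$ is implicit in \cite{map}. It is automatic when the basis is the input, but cannot be dropped in general (Appendix~\ref{app:assumptions}).
\end{remark}

\subsection{MAP and Its Guarantees}\label{sec:map}

We first recall the algorithm of \cite{map}.

\textbf{Preparation step.} Fix $c\in\R$. Suppose the lengths $\alpha_j=|UU^\top e_j|$ take $k$ distinct values, and let $B_i$ be the set of indices $j$ at which the $i$-th largest value occurs. The \emph{summary vectors} are
\[
x_i=\sum_{j\in B_i}e_j+c\mathbf 1,\qquad i=1,\dots,k.
\]

\subsubsection{Sign Canonization}

Here $d=1$.

\begin{assumption}\label{as:sign}
The numbers $u^\top x_1,\dots,u^\top x_k$ are not all zero.
\end{assumption}

Let $h$ be the least index with $u^\top x_h\neq0$. \emph{MAP-sign} returns whichever of $\pm u$ has positive inner product with $x_h$.

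\subsubsection{Basis Canonization}

\emph{MAP-basis} returns $[u_1,\dots,u_d]$, where $u_i$ is chosen, for $i=1,\dots,d$ in turn, to maximize $v^\top x_i$ over the unit vectors $v$ of
\[
V_i=\{v\in V: v\perp u_1,\dots,u_{i-1}\}.
\]

\begin{assumption}\label{as:k}
There are at least $d$ summary vectors.
\end{assumption}

\begin{assumption}\label{as:perp}
For each $i\le d$, the function $v\mapsto v^\top x_i$ is not identically zero on $V_i$.
\end{assumption}

\subsubsection{The MAP Theorem}

\begin{theorem}[Theorems 3--5 and Corollary 1 of \cite{map}]\label{thm:main}
Let $c\in\R$.
\begin{enumerate}
\item[(a)] MAP-sign is a canonization on the unit vectors satisfying Assumption~\ref{as:sign}.
\item[(b)] MAP-basis is well defined, and is a canonization, on the bases satisfying Assumptions~\ref{as:k} and~\ref{as:perp}.
\item[(c)] For a unit vector $u$ with $kc\ne-1$, the following are equivalent:
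(i) Assumption~\ref{as:sign} holds; (ii) $u$ is canonizable; (iii) no $P$ satisfies $Pu=-u$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $kc\neq-1$ holds for every $c\ge0$. It is a correction to the original statement, which is false without it (Appendix~\ref{app:assumptions}).
\end{remark}

\subsubsection{Summary}

View the rows of $U$ as $n$ points of $\R^d$. MAP sorts them into spheres about the origin, sums the points on each sphere, builds orthonormal axes $Q$ from the sums, and returns the coordinates $UQ$ of the points in those axes. Renumbering the points leaves the axes alone, and rotating or reflecting the points carries the axes along. Thus the output $\A$ of either algorithm satisfies
\[
\A(PUO)=PUQ,
\]
and all three parts of Definition~\ref{def:canon} can be read off from this identity.

\section{Conclusion}

In this paper, we reproved the MAP theorem by passing from the columns of an eigenbasis to its rows. The change removes the projector, the tracking of permutations and the separate arguments for universality. It also leaves the general canonizability criterion unnecessary for sign completeness. The algorithm itself is unchanged, and we make no claim of completeness for bases.

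\begin{thebibliography}{9}
\bibitem{map} J.~(G.) Ma, Y.~Wang and Y.~Wang. Laplacian canonization: A minimalist approach to sign and basis invariant spectral embedding. NeurIPS 2023. arXiv:2310.18716.
\bibitem{oap} G.~Ma, Y.~Wang, D.~Lim, S.~Jegelka and Y.~Wang. A canonicalization perspective on invariant and equivariant learning. NeurIPS 2024. arXiv:2405.18378.
\bibitem{puny} O.~Puny, M.~Atzmon, H.~Ben-Hamu, I.~Misra, A.~Grover, E.~J.~Smith and Y.~Lipman. Frame averaging for invariant and equivariant network design. ICLR 2022. arXiv:2110.03336.
\bibitem{kaba} S.-O.~Kaba, A.~K.~Mondal, Y.~Zhang, Y.~Bengio and S.~Ravanbakhsh. Equivariance with learned canonicalization functions. ICML 2023.
\bibitem{mfa} Y.~Lin, J.~Helwig, S.~Gui and S.~Ji. Equivariance via minimal frame averaging for more symmetries and efficiency. ICML 2024. arXiv:2406.07598.
\bibitem{bgm} L.~Babai, D.~Yu.~Grigoryev and D.~M.~Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. STOC 1982.
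\bibitem{prism} S.~Hordan, N.~Dym and T.~Seppelt. Weisfeiler--Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
\bibitem{xie} Y.~Xie and T.~Smidt. Equivariant symmetry breaking sets. arXiv:2402.02681, 2024.
\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

\textbf{Axis Projection}\quad The algorithm, its assumptions and the theorem are due to \cite{map}, as is the pairing of opposite entries that ends our proof of part (c). The closest later work is \cite{oap}. It observes that signs are the case $d=1$ of bases, and shows in its Theorem 4.3 that MAP is an instance of Orthogonalized Axis Projection (OAP), which applies Gram--Schmidt to the vectors $UU^\top x_i$.

\textbf{Frames}\quad Puny et al.\ \cite[Theorem 2]{puny} show that a frame equivariant to one group and invariant to a commuting group respects both symmetries, and apply this to point clouds. The cancellation in \eqref{eq:key} below is the single-element case of that mechanism. Orthogonal frames built by Gram--Schmidt or QR decomposition appear in \cite{kaba,mfa}.

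\textbf{Rows of Eigenbases}\quad Representing the vertices by points in an eigenspace is classical in isomorphism testing \cite{bgm}. Hordan, Dym and Seppelt \cite{prism} also work with rows. They solve a different problem, that of canonizing all eigenvectors of a simple-spectrum graph jointly with the node order.

\textbf{Stabilizers}\quad Proposition~\ref{prop:general} is proved by the construction of \cite{map}, with the usual stabilizer check for defining an equivariant map on an orbit (see \cite[Lemma 2.1]{xie}). We claim no novelty for it.

\section{Discussion of the assumptions}\label{app:assumptions}

\textbf{The constant $c$.} Let $c=-1/k$, and let $u$ be the normalization of
\[
\bigl(1,\ \tfrac12,\tfrac12,\ \tfrac13,\tfrac13,\tfrac13,\ \dots,\ \tfrac1k,\dots,\tfrac1k\bigr),
\]
in which $1/i$ occurs $i$ times. The entries in each $B_i$ have the same sum $s>0$, so $u^\top x_i=s+cks=0$ for every $i$ and Assumption~\ref{as:sign} fails. Yet $u$ is canonizable, since MAP-sign with $c=0$ applies to it. Together with Theorem~\ref{thm:main}(c), this shows that MAP-sign is complete for all $n$ iff $c\notin\{-1,-\frac12,-\frac13,\dots\}$. The original proof omits the term $c\mathbf 1$ when it evaluates $u^\top x_i$.

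\textbf{The point $y$ in Proposition~\ref{prop:general}.} Let $\mathcal X=\{x\}$, let $G=H=\{\pm1\}$ act on $\mathcal Y=\{\pm1\}$ by multiplication, and let $f(x)=\mathcal Y$. The criterion holds trivially. But equivariance would require $\A(f(x))=-\A(f(x))$, so $x$ is not canonizable.

\textbf{Universality for graphs.} Definition~\ref{def:canon} concerns one eigenspace, which need not determine the graph. If all eigenspaces are canonized by MAP and the eigenvalues are kept, the Laplacian is recovered as $\sum_\lambda\lambda\,\A(U_\lambda)\A(U_\lambda)^\top$, because $\A(U_\lambda)$ is again a basis of the $\lambda$-eigenspace.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:general} and Corollary~\ref{cor:basis}}

\begin{proof}
By equivariance of $f$, the criterion says that $f$ is injective on $Hx$. This is necessary for $\A\circ f$ to be injective. Conversely, if it holds, let $\A$ take the value $hy$ on $f(hx)$. This is well defined, because $f(hx)=f(h'x)$ gives $hx=h'x$ and hence $hy=h'y$. The map $\A\circ f\colon hx\mapsto hy$ is equivariant. It is injective because $hy\in f(hx)$ and distinct $G$-orbits are disjoint. For the corollary, take $x=y=U$ and $f(U)=\{UO:O\in\mathrm O(d)\}$.
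\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (a) and (b)]
Let $r_j=U^\top e_j\in\R^d$ be the rows of $U$. The map $q\mapsto Uq$ is an isometry of $\R^d$ onto $V$, so $\alpha_j=|Ur_j|=|r_j|$. Also $(Uq)^\top x_i=q^\top m_i$, where
\[
m_i=U^\top x_i=\sum_{j\in B_i}r_j+c\sum_{j=1}^n r_j .
\]
Hence MAP returns $\A(U)=UQ$, where $Q=[q_1,\dots,q_d]\in\mathrm O(d)$ and
\[
q_i\ \text{ maximizes }\ q^\top m_i\ \text{ over the unit vectors }\ q\perp q_1,\dots,q_{i-1}.
\]
For MAP-sign, $d=1$ and the first nonzero $m_h$ takes the place of $m_1$. The assumptions say precisely that each of these $d$ linear functions exists and is nonzero on its subspace. By Cauchy--Schwarz, each maximizer is therefore unique.

Now replace $U$ by $PUO$. This reorders the rows and applies $O^\top$ to each. Lengths are unchanged and sums ignore order, so $k$ stays the same and each $m_i$ becomes $O^\top m_i$. Since $O^\top$ preserves inner products, the assumptions persist, $h$ stays the same, and each $q_i$ in turn becomes $O^\top q_i$. Thus
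\begin{equation}\label{eq:key}
\A(PUO)=(PUO)(O^\top Q)=PUQ .
\end{equation}
Taking $P=I$ gives invariance, and taking $O=I$ gives equivariance. Since $Q$ is invertible, $PU\ne U$ implies $PUQ\ne UQ$, which is universality.
\end{proof}

\begin{proof}[Proof of (c)]
Part (a) gives (i)$\Rightarrow$(ii). If $Pu=-u$, then $Pu\neq u$, while every invariant $\A$ has $\A(Pu)=\A(u)$. This gives (ii)$\Rightarrow$(iii).

Finally, suppose (i) fails, so that every $m_i$ is $0$. The rows $r_j$ are now the entries of $u$. Summing over $i$ gives $(1+kc)\sum_j r_j=0$, so $\sum_j r_j=0$, and then $\sum_{j\in B_i}r_j=0$ for each $i$. The entries in $B_i$ share one absolute value, so they are all zero or split into opposite pairs. Swapping every pair gives $Pu=-u$, and (iii) fails.
\end{proof}

\end{document}
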